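# Almost-Everywhere Lyapunov Functions and the Limits of LaSalle's Invariance Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang's convergence proof for the Locally Competitive Algorithm (LCA) rests on a version of LaSalle's invariance principle in which the Lyapunov function $V$ is only continuous and its derivative along each flow is known at almost every time. This paper shows that this version is false and determines how much of it can be kept. Suppose $V$ has a concave modulus of continuity $\omega$ and the exceptional times have Hausdorff measure zero for a concave gauge $h$. In dimension $N\ge2$, the principle is then valid if and only if $\liminf_{r\to0}h(r)/\omega(r)>0$. In the opposite case every locally Lipschitz system satisfies the hypotheses, with a derivative that is negative off the fixed points.

Asking for a true gradient does not help. Every continuous vector field is shown to be the gradient of a continuous function outside a purely unrectifiable set, which extends Lusin's theorem for gradients to all curves at once. For a $C^1$ system, a single continuous function makes every flow a gradient flow outside a set of times of Hausdorff dimension zero. The application to LCA, whose Lyapunov function is locally Lipschitz, is not affected.

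## 1. Introduction

The LCA of Rozell et al. [13] is a system of differential equations whose fixed points yield solutions of the LASSO problem. Its threshold function is not smooth, so the classical invariance principle [9] does not apply directly. Tang [16] identified a gap in the earlier analysis [4] and proved convergence through a generalized principle, which is one of the two main contributions of that work. The generalization asks only for a continuous function $V$ and an upper semicontinuous function $W\le0$ such that, along each flow, the derivative of $V$ equals $W$ at almost every time. Such a test is attractive for any nonsmooth network, because it lets one ignore the moments at which thresholds are crossed. It is therefore useful to know how weak its assumptions can be.

For locally Lipschitz $V$, principles of this kind are well established [3], [15]. For continuous $V$, the Cantor function is a classical warning, and it quickly gives one counterexample (Example 1 below). A single example leaves open whether the principle can be saved by making $V$ nearly Lipschitz, by making the exceptional times very sparse, by requiring a true gradient, or by restricting the class of systems.

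The closest earlier work on these questions descends from Lusin's theorem [10] that every measurable function on the line is almost everywhere the derivative of a continuous function. Alberti [1] proved that a Borel vector field agrees with the gradient of a $C^1$ function outside a set of small measure. Moonens and Pfeffer [12] obtained agreement almost everywhere with a continuous function, and Hajłasz and Mirra [8] gave that function any prescribed non-Lipschitz modulus of continuity. Marchese and Schioppa [11] and De Masi and Marchese [7] replaced Lebesgue measure by a given Radon measure. The fine structure of the set of agreement is studied in [2].

These theorems treat one measure at a time. With Lebesgue measure they describe almost every flow, and may say nothing about a periodic orbit or an attractor. The hypothesis in [16] concerns every flow, and hence uncountably many mutually singular measures.

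This paper gives constructions that work along every flow. There are three main results.

1. **An all-or-nothing law** (Theorems 1 and 2). For each concave modulus of continuity of $V$ and each concave gauge for the exceptional times, either the principle is valid or every locally Lipschitz system satisfies its hypotheses. Under the hypotheses of [16], a function $V$ exists for *every* upper semicontinuous $W\le0$ that vanishes at the fixed points.
2. **Lusin's theorem along all curves** (Theorem 3). Every continuous vector field is the gradient of a continuous function at almost every point of every regular $C^1$ curve. The function can have any non-Lipschitz modulus of continuity.
3. **Arbitrarily sparse exceptional times** (Theorem 4). For a $C^1$ system, every flow satisfies $\dot u=-\nabla V(u)$ outside a set of times that is null for any prescribed concave gauge, with one continuous $V$. The trade-off between this gauge and the modulus of $V$ is determined exactly.

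The method of summing piecewise affine corrections at decreasing scales comes from [1], and its use to control the modulus comes from [8]. What is new is the placement of the cuts between the pieces.

Section 2 fixes the terminology and recalls the statement in [16]. Section 3 gives the all-or-nothing law, and Section 4 gives the two results on gradients. Section 5 lists two remaining questions. The proofs are in Appendices A to D, and Appendix E locates the gap in [16].

## 2. Background

Throughout, $N\ge2$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Lebesgue measure of a set. The closed $r$-neighborhood of a set $E$ is written $E^{[r]}$.

### 2.1. Dynamical Systems

The systems considered are
$$\dot u=F(u),\qquad F:\mathbb R^N\to\mathbb R^N\ \text{locally Lipschitz}.\tag{DS}$$
A *flow* is a solution $u(t)=\varphi_t(x)$ on its maximal interval $[0,T)$. A *fixed point* is a zero of $F$. By uniqueness, a nonconstant flow never meets a fixed point. A set is *positive invariant* if every flow that starts in it stays in it. A flow *converges to a set* if its distance from the set tends to zero.

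**Definition 1.** Functions $V,W:\mathbb R^N\to\mathbb R$ form a *Lyapunov pair* for (DS) if $V$ is continuous, $W$ is upper semicontinuous, $W\le0$, and every flow satisfies
$$\frac{d}{dt}V(u(t))=W(u(t))\tag{AE}$$
for almost every $t$. The times at which (AE) fails are called *exceptional*. The largest positive invariant subset of $\{W=0\}$ is denoted by $\mathcal M$.

Applying (AE) to constant flows shows that $W$ must vanish at the fixed points.

**Claim** ([16, Theorem 2]). *Let $\mathcal D$ be a closed, positive invariant set in which every flow is bounded. If $(V,W)$ is a Lyapunov pair, then every flow that starts in $\mathcal D$ converges to $\mathcal M$.*

### 2.2. Moduli and Small Sets

**Definition 2.**

1. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$. It is *non-Lipschitz* if $r/\omega(r)\to0$ as $r\to0$.
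2. A map $V$ has *increments at most $\omega$* if $|V(x)-V(x')|\le\omega(|x-x'|)$ for all $x,x'$. Put
$$\|V\|_\omega=\sup|V|+\sup_{x\ne x'}\frac{|V(x)-V(x')|}{\omega(|x-x'|)}.$$
The class $C^\omega$ consists of the functions for which this quantity is finite on every compact set.
3. For a modulus $h$, the *$h$-content* of $E\subset\mathbb R$ is the infimum of $\sum_jh(|I_j|)$ over all countable covers of $E$ by open intervals $I_j$. The set is *$h$-null* if its $h$-content is zero. The choice $h(r)=r$ gives the Lebesgue null sets.
4. The notation $h\prec\omega$ means $\liminf_{r\to0}h(r)/\omega(r)=0$.
5. A set $Z\subset\mathbb R^N$ is *purely unrectifiable* if $|\gamma^{-1}(Z)|=0$ for every $C^1$ curve $\gamma$ whose derivative never vanishes.

By concavity, $\omega(r)/r$ is nonincreasing. Consequently
$$\omega(\lambda r)\le\lambda\,\omega(r)\quad(\lambda\ge1),\qquad\min\{r,d\}\le\frac{d}{\omega(d)}\,\omega(r)\quad(d>0).\tag{1}$$
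The same monotonicity shows that $h\prec\omega$ forces $\omega$ to be non-Lipschitz, that $h$-null sets are Lebesgue null, and that affine images of $h$-null sets are $h$-null.

## 3. Range of Validity of the Invariance Principle

The Claim fails even for a rotation.

**Example 1.** In the plane let $F(x)=(-x_2,x_1)$. Write $x=|x|(\cos2\pi\vartheta,\sin2\pi\vartheta)$ with $\vartheta\in[0,1]$, and let $c$ be the Cantor function. Then
$$V(x)=|x|^2\big(c(\vartheta)-\vartheta\big),\qquad W(x)=-\frac{|x|^2}{2\pi}$$
form a Lyapunov pair. The function $V$ is continuous because $c(\vartheta)-\vartheta$ vanishes at $0$ and $1$. All flows are bounded and $\mathcal M=\{0\}$, but no nonzero flow converges to $\mathcal M$.

The next definition measures the two natural ways of strengthening the hypotheses.

**Definition 3.** A Lyapunov pair is an *$(\omega,h)$-pair* if $V\in C^\omega$ and the exceptional times of every flow form an $h$-null set.

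The first theorem gives the valid cases. Its proof, in Appendix A, uses only classical real analysis.

**Theorem 1.** *Let $(V,W)$ be a Lyapunov pair for (DS). Suppose that one of the following holds.*

1. *It is an $(\omega,h)$-pair, where $\liminf_{r\to0}h(r)/\omega(r)>0$.*
2. *The function $V$ has locally integrable weak first derivatives.*

*Then every bounded flow converges to $\mathcal M$.*

The second condition cannot be weakened to locally bounded variation, since the function in Example 1 has that property. The first condition is sharp in a much stronger sense: once it fails, a counterfeit $V$ exists for every system.

**Theorem 2.** *Let $F$ be locally Lipschitz, let $W\le0$ be upper semicontinuous and zero at the fixed points, and let $\varepsilon>0$.*

1. *For every non-Lipschitz modulus $\omega$, there is a $V$ with $\|V\|_\omega\le\varepsilon$ such that $(V,W)$ is a Lyapunov pair.*
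2. *If $W$ is locally Lipschitz and $h\prec\omega$, there is a $V$ with $\|V\|_\omega\le\varepsilon$ such that $(V,W)$ is an $(\omega,h)$-pair.*

The proof is in Appendix C. By the first part, the existence of $V$ in the Claim says nothing except that $W$ vanishes at the fixed points. Taking $W=-|F|^2$ in the second part gives the all-or-nothing law.

**Corollary 1.** *The Claim is true for all $(\omega,h)$-pairs if and only if $\liminf_{r\to0}h(r)/\omega(r)>0$. Otherwise every system (DS) has an $(\omega,h)$-pair for which $\mathcal M$ is the set of fixed points.*

In the second case the Claim fails for every system that has a nonconstant periodic flow. For example, let $V$ be locally Hölder continuous with exponent $\alpha\in(0,1)$. Exceptional times of Hausdorff dimension less than $\alpha$ are harmless. If dimension $\alpha$ is allowed, every system passes the test, as is seen by taking $h(r)=r^\alpha/\log(1/r)$ near zero.

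## 4. Gradient Structure Along Every Flow

In applications, (AE) is usually derived from a gradient and the chain rule. This section shows that the gradient can be counterfeited as well. The proofs are in Appendix D.

**Definition 4.** For a function $V$ and a vector field $G$, let $Z(V,G)$ be the set of points $x$ at which $V$ is not Fréchet differentiable or $\nabla V(x)\ne G(x)$.

**Theorem 3.** *Let $G:\mathbb R^N\to\mathbb R^N$ be continuous, let $\omega$ be a non-Lipschitz modulus, and let $\varepsilon>0$. There is a $V$ with $\|V\|_\omega\le\varepsilon$ such that $Z(V,G)$ is purely unrectifiable.*

With $G=-F$, every nonconstant flow of (DS) satisfies
$$\dot u(t)=-\nabla V(u(t))\quad\text{for almost every }t.$$
This applies, for instance, to a threshold network of LCA type with an arbitrary nonsymmetric weight matrix. The same $V$ also forms a Lyapunov pair with $W=-F\cdot\tilde F$ for every locally Lipschitz system $\dot u=\tilde F(u)$ such that $F\cdot\tilde F\ge0$. Thus even a function common to all these systems certifies nothing. One can also make $V$ radially unbounded, by applying the theorem to $-F(x)-2x$ and adding $|x|^2$.

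Neither hypothesis of Theorem 3 can be dropped.

* If $V$ is locally Lipschitz and $Z(V,G)$ is purely unrectifiable, integration along lines gives $\nabla V=G$ everywhere. Hence $G$ must be an ordinary gradient.
* In contrast to [1], [7], [12], the field cannot be an arbitrary Borel field. Let $G(x)=(\mathbf 1_{\mathbb Q}(x_2),0)$ in the plane. If a continuous $V$ existed, the continuous functions
$$s\mapsto\int_0^1\min\{1,\;n|V(t+1/n,s)-V(t,s)|\}\,dt$$
would converge pointwise to $\mathbf 1_{\mathbb Q}$. By Baire's theorem, such a limit has points of continuity.

When only one system is considered, the exceptional times can be made far sparser.

**Theorem 4.** *Let $F$ be $C^1$, and let $G$ be a continuous field such that $G\cdot F$ is $C^1$. Let $h\prec\omega$ and $\varepsilon>0$. There is a $V$ with $\|V\|_\omega\le\varepsilon$ such that*

1. *for every nonconstant flow, the set $\{t:u(t)\in Z(V,G)\}$ is $h$-null;*
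2. *$V$ is differentiable with $\nabla V=0$ at every fixed point.*

The condition $h\prec\omega$ is necessary. Without it, the choice $G=-F$ would contradict Theorem 1 for any system with a nonconstant periodic flow. Taking $G=-F$, $h(r)=1/\log(1/r)$ near zero, and $\omega=\sqrt h$ gives the following.

**Corollary 2.** *For every $C^1$ system there is a continuous $V$ such that each flow satisfies $\dot u(t)=-\nabla V(u(t))$ outside a set of times of Hausdorff dimension zero.*

## 5. Conclusion

Among concave moduli of continuity, the almost-everywhere invariance principle extends to the Lipschitz modulus and no further. A rougher $V$ is admissible exactly when the exceptional times are required to be null for a gauge that dominates a multiple of its modulus. Beyond that boundary the hypotheses cannot distinguish a convergent network from an oscillating or chaotic one. For $C^1$ systems this remains so when they are stated with a true gradient.

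Two questions are not settled here. The first is whether Theorem 4 holds for $G=-F$ when $F$ is only locally Lipschitz, since the proof differentiates the flow with respect to its initial position. The second is to characterize the Borel fields for which the conclusion of Theorem 3 holds.

## Appendix A. Proof of Theorem 1

The main point is that $V$ is nonincreasing along every flow.

*Case 1.* This is the classical argument of Zygmund (see [14]). Suppose $V(u(t_2))>V(u(t_1))$ with $t_1<t_2$. For a small $\kappa>0$, the function $f(t)=V(u(t))-\kappa t$ still satisfies $f(t_2)>f(t_1)$.

On $[t_1,t_2]$ the increments of $f$ are at most a constant multiple of $\omega$, and therefore of $h$. Hence $f$ maps the exceptional times to a Lebesgue null set. Choose $z\in(f(t_1),f(t_2))$ outside that null set, and let $t$ be the last time in $[t_1,t_2]$ with $f(t)=z$. Then $f'(t)\le-\kappa$, while $f>z$ on $(t,t_2]$. This is a contradiction.

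*Case 2.* For $x$ in a small ball and $|t|<\tau$ with $\tau$ small, the map $(t,x)\mapsto(t,\varphi_t(x))$ is bi-Lipschitz. Two standard facts apply. Bi-Lipschitz changes of variables preserve the class of functions with locally integrable weak first derivatives [17, Theorem 2.2.2]. A continuous function in this class is locally absolutely continuous on almost every line parallel to an axis [17, Theorem 2.1.4].

Thus $t\mapsto V(\varphi_t(x))$ is locally absolutely continuous for almost every $x$. By (AE), it is then nonincreasing on $[0,\tau)$. By continuity the same holds for every $x$ in the ball. Since the ball may be centered anywhere, $V$ is nonincreasing along every flow.

In both cases, the limit set $\mathcal L$ of a bounded flow is compact and positive invariant, and the flow converges to it. Monotonicity and continuity make $V$ constant on $\mathcal L$. For $x\in\mathcal L$, equation (AE) then gives $W(\varphi_t(x))=0$ for almost every $t$. The set $\{W=0\}=\{W\ge0\}$ is closed, so $W(x)=0$. Therefore $\mathcal L\subset\mathcal M$. ∎

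## Appendix B. Tools for the Constructions

For $0<\delta\le1$, put $\omega_\delta(r)=r+\delta\omega(r)$. The first lemma is used to make norms small, and the second to differentiate series.

**Lemma 1.** *Suppose $\sup|V|\le C\delta$ and $V$ has increments at most $C\omega_\delta$. Then $\|V\|_\omega\le2C\delta+2C\delta/\omega(\delta)$. If $C$ is fixed and $\omega$ is non-Lipschitz, this bound tends to zero with $\delta$.*

*Proof.* An increment over distance $r$ is at most $C\delta\omega(r)+2C\min\{r,\delta\}$. Apply (1). ∎

**Lemma 2.** *Let $V=\sum_kV_k$ converge pointwise, and let each $V_k$ be differentiable at $x$. Suppose there are $d_k>0$ and summable $\beta_k\ge0$ with the following property for all large $k$: $\sup|V_k|\le\beta_kd_k$, and $V_k$ is affine with slope at most $\beta_k$ on the ball of radius $d_k$ about $x$. Then $V$ is differentiable at $x$, and $\nabla V(x)=\sum_k\nabla V_k(x)$.*

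*Proof.* For large $k$ and every $x'$, inside or outside the ball, $|V_k(x')-V_k(x)|\le2\beta_k|x'-x|$. Apply dominated convergence to the first-order remainders divided by $|x'-x|$. ∎

### Staircases

**Lemma 3.** *Let $h\prec\omega$ and $0<\delta\le1$. There is a nondecreasing function $c$ from $[0,1]$ onto $[0,1]$ that has increments at most $\omega_\delta$ and is locally constant outside a compact $h$-null set $K\supset\{0,1\}$.*

*Proof.* Construct sets $K_n$, each a union of $m_n$ disjoint closed intervals of length $d_n$, starting from $K_0=[0,1]$.

Given a small $d_n$, let $m_n$ be the least multiple of $m_{n-1}$ such that $m_n\delta\omega(d_n)\ge2^n$. Then $m_n\le m_{n-1}+2^n/(\delta\omega(d_n))$. Since $h\prec\omega$, the number $d_n$ can be chosen so that
$$m_nh(d_n)\le1/n,\qquad m_nd_n<m_{n-1}d_{n-1}.$$
Divide each interval of $K_{n-1}$ into $m_n/m_{n-1}$ equal parts, and keep the central interval of length $d_n$ in each part. This defines $K_n$.

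Let $c_n$ be the distribution function of normalized length on $K_n$. The functions $c_n$ and $c_{n-1}$ agree at the division points and outside $K_{n-1}$. Their difference is bounded by $1/m_n$ and is Lipschitz with constant $1/(m_nd_n)$. Because the kept intervals are central, the bound $1/m_n$ improves to $1/(2m_n)$. By (1), an increment of the difference over distance $r$ is therefore at most
$$\frac{\min\{r,d_n\}}{m_nd_n}\le\frac{\omega(r)}{m_n\omega(d_n)}\le2^{-n}\delta\omega(r).$$
Since $c_0(s)=s$, the uniform limit $c$ has increments at most $\omega_\delta$. It is locally constant outside $K=\{0,1\}\cup\bigcap_nK_n$, which is $h$-null. ∎

Extend $c$ by the value $1$ to $[1,\infty)$. For $a,\rho\in(0,1]$ define
$$\sigma_{a,\rho}(s)=an+a\,c\!\left(\frac{s/a-n}{\rho}\right),\qquad n=\lfloor s/a\rfloor.$$
This continuous function fixes the multiples of $a$ and has the following properties:
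$$\begin{gathered}|\sigma_{a,\rho}(s)-s|\le a,\qquad\sigma_{a,\rho}\text{ has increments at most }2\omega_\delta/\rho,\\ \sigma_{a,\rho}\text{ is locally constant outside }a(\mathbb Z+\rho K).\end{gathered}\tag{2}$$
For the increment bound, (1) gives $a\,\omega_\delta(r/(a\rho))\le\omega_\delta(r)/\rho$ within one period. A general interval consists of whole periods and at most two partial ones.

### Flow boxes

Suppose $F(p)\ne0$, and identify $F(p)^\perp$ with $\mathbb R^{N-1}$. Put
$$\Phi(t,y)=\varphi_t(p+y),\qquad R_\lambda=\{(t,y):|t|\le\lambda b,\ |y|\le\lambda b\},$$
where $0<b\le1/3$. The Lipschitz constant on $R_3$ of
$$\Phi(t,y)-p-y-tF(p)=\int_0^t\big(F(\Phi(s,y))-F(p)\big)\,ds$$
tends to zero with $b$. For small $b$, the map $\Phi$ is therefore bi-Lipschitz on $R_3$ and maps its interior onto an open set (see also [5]). If $F$ is $C^1$, it is a $C^1$ diffeomorphism there.

Call $\Phi(R_3)$ a *box* and $\Phi(R_1)$ its *core*. A solution, continued to its maximal open interval, visits the box during disjoint time intervals of length $6b$. During each visit it moves with unit speed along a line $y=\text{const}$.

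A function supported in $R_2$ is transferred to $\mathbb R^N$ through $\Phi$ and extended by zero. This multiplies its norm $\|\cdot\|_\omega$ by at most a constant depending on the box and on $\omega$. The same symbol is used for both functions.

Fix a family of boxes that is locally finite in $\Omega=\{F\ne0\}$, together with a smooth partition of unity $(\chi_i)_{i\ge1}$ on $\Omega$ such that $\chi_i$ is supported in the $i$th core.

**Lemma 4.** *Let $w$ be Lipschitz and supported in $R_1$. Let $h\prec\omega$, $\rho\in(0,1]$ and $\varepsilon>0$. For a suitable $\delta$ and all sufficiently small $a\le b/2$, the function*
$$v(t,y)=\int_{\sigma_{a,\rho}(t)}^{t}w(s,y)\,ds$$
*is supported in $R_{3/2}$ and satisfies $\|v\|_\omega\le\varepsilon$. At every point with $t\notin a(\mathbb Z+\rho K)$, one has $\partial_tv=w$. If $w$ is $C^1$, then $v$ is differentiable at these points with gradient $(w,\tilde g)$, where $\tilde g$ is a continuous field supported in $R_{3/2}$.*

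*Proof.* By (2), $v$ has the stated support, $|v|\le a\sup|w|$, and $v$ has increments at most $C\omega_\delta$. Here $C$ depends only on $w$ and $\rho$. Take $\delta$ small and $a\le\delta$, and apply Lemma 1.

Near the points in question the lower limit of the integral is constant. This gives the derivatives, with
$$\tilde g(t,y)=\int_{\sigma_{a,\rho}(t)}^t\nabla_yw(s,y)\,ds.\qquad∎$$

## Appendix C. Proof of Theorem 2

Constant flows satisfy (AE) because $W$ vanishes at the fixed points. Only nonconstant flows need to be considered.

**Proof of (2).** In the $i$th box apply Lemma 4 to $\chi_iW$ with $\rho=1$. This gives $v_i$ with $\|v_i\|_\omega\le2^{-i}\varepsilon$ on $\mathbb R^N$. Put $V=\sum_iv_i$.

During a compact time interval, a nonconstant flow makes finitely many visits to finitely many boxes. Each visit contributes an $h$-null set of exceptional times. At all other times the derivative of $V$ along the flow is $\sum_i\chi_iW=W$.

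**Proof of (1).** Here the sum is not locally finite, and its termwise differentiation needs an argument.

*Step 1: construction.* Put $g_0=0$ and $g_n(x)=\inf_z\big(-W(z)+n|x-z|\big)$ for $n\ge1$. These Lipschitz functions increase to the lower semicontinuous function $-W$. Enumerate the products $\chi_i(g_n-g_{n-1})$ as $w_1,w_2,\dots$. Each $w_k$ is nonnegative, Lipschitz and supported in a core, and
$$-W=\sum_kw_k.$$

Along any solution, $w_k(u(t))$ has Lipschitz constant at most $\operatorname{Lip}(w_k)\max_{\operatorname{supp}w_k}|F|$. Let $\Lambda_k\ge1$ bound the sum of the first $k$ of these constants.

Apply Lemma 4 to $w_k$ with $h(r)=r$ and $\rho=2^{-k}$. Choose the step $a_k$ so small that the resulting function $v_k$ satisfies $\|v_k\|_\omega\le2^{-k}\varepsilon$, and so that
$$\Lambda_ka_k\le4^{-k},\qquad a_{k+1}\le2^{-k}a_k.\tag{3}$$
Put $V=-\sum_kv_k$.

Fix a nonconstant solution and a compact subinterval $I$ of its maximal open interval. Write $f_k(t)=w_k(u(t))$. Let $J_k$ be the set of times at which $u$ is in the box of $w_k$ with first coordinate in $a_k\mathbb Z\cap[-2b,2b]$. Distinct points of $J_k$ are at least $a_k$ apart. The function $v_k\circ u$ has derivative $f_k$ outside $J_k+[0,2^{-k}a_k]$. By (3), it also satisfies
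$$|v_k(u(t))|\le a_k\big(f_k(t)+4^{-k}\big).\tag{4}$$

*Step 2: most times stay away from $J_k$.* Put $\eta_k(t)=\min\{1/2,\ \operatorname{dist}(t,J_k)/a_k\}$. The claim is that, for almost every $t\in I$,
$$\eta_k(t)\ge2^{1-k}\ \text{ for all large }k,\qquad\text{and}\qquad\frac{f_k(t)}{\eta_k(t)}\to0.\tag{5}$$
The set where $\eta_k<2^{1-k}$ has measure $O(2^{-k})$ in $I$. The first assertion follows from the Borel–Cantelli lemma.

For the second, fix $M,\kappa>0$ and let
$$E_k=\{t\in I:\ -W(u(t))\le M,\ \ \eta_k(t)<1/2,\ \ f_k(t)\ge\kappa\eta_k(t)\}.$$
This set is covered by the disjoint intervals $I_j=(j-a_k/2,\,j+a_k/2)$, $j\in J_k$. For large $k$, those that meet $I$ lie in a fixed compact interval $I'$ on which $u$ is defined.

If $I_j$ meets $E_k$, then (3) gives $f_1+\dots+f_k\le M+1$ throughout $I_j$, and
$$|E_k\cap I_j|\le\frac{2a_k}{\kappa}\sup_{I_j}f_k\le\frac2\kappa\int_{I_j}\big(f_k+4^{-k}\big).$$
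Since the $f_k$ are nonnegative,
$$\sum_kf_k\,\mathbf 1_{\{f_1+\dots+f_k\le M+1\}}\le M+1.$$
Hence the sum of $|E_k|$ over large $k$ is at most $2(M+2)|I'|/\kappa$, and almost every $t$ belongs to only finitely many $E_k$. Let $M$ and $1/\kappa$ run through the positive integers. Indices with $\eta_k(t)=1/2$ cause no difficulty, because $f_k(t)\to0$. This proves (5).

*Step 3: differentiation.* Fix a time $t$ that satisfies (5) and at which every $v_k\circ u$ has derivative $f_k(t)$. Almost every time qualifies. Put
$$q_k(d)=\frac{v_k(u(t+d))-v_k(u(t))}{d},$$
and let $k$ be large.

If $|d|\le\eta_k(t)a_k/2$, the interval between $t$ and $t+d$ stays at distance at least $2^{-k}a_k$ from $J_k$. Then $q_k(d)$ is an average of $f_k$, so $|q_k(d)|\le f_k(t)+4^{-k}$.

Otherwise $|d|>2^{-k}a_k$, and (3) and (4) give
$$|q_k(d)|\le\frac{a_k\big(2f_k(t)+\Lambda_k|d|+2\cdot4^{-k}\big)}{|d|}\le\frac{2a_kf_k(t)}{|d|}+3\cdot2^{-k}.$$

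Thus $|q_k(d)|$ is bounded by the summable sequence $2f_k(t)+3\cdot2^{-k}$, unless $\eta_k(t)a_k/2<|d|<a_k$. By (3) and (5), this last range lies in $(a_{k+1},a_k)$. For a given $d$ it therefore occurs for at most one large $k$, and that $k$ tends to infinity as $d\to0$. The corresponding term is at most $4f_k(t)/\eta_k(t)+3\cdot2^{-k}$, which tends to zero by (5).

Dominated convergence for the remaining terms gives
$$\frac d{dt}V(u(t))=-\sum_kf_k(t)=W(u(t)).\qquad∎$$

## Appendix D. Proofs for Section 4

Theorem 3 needs a continuous map close to the identity that is locally constant at almost every point of every curve. Its set of cuts must separate space and still be purely unrectifiable. Separating sets of this kind are known, for example the Koch curve and the snowflaked hypersurfaces of David and Toro [6]. The construction below uses rotated grids instead, and supplies the map together with a uniform estimate.

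Choose $N$ orthonormal bases $(e_{j,1},\dots,e_{j,N})$, $j=1,\dots,N$, such that any $N$ vectors taken one from each basis are linearly independent. They can be chosen successively, since a generic rotation moves a basis off any finite union of proper subspaces.

No unit vector $v$ is then orthogonal to a member of every basis. By compactness there is a $\theta>0$ such that
$$\max_j\min_i|e_{j,i}\cdot v|\ge2\theta\qquad\text{whenever }|v|=1.$$
Call a $C^1$ arc $\gamma$ *straight* if it has unit speed and $|\gamma'(s)-\gamma'(s')|\le\theta$ for all $s,s'$. Every straight arc has an index $j$ for which all $N$ functions $e_{j,i}\cdot\gamma$ are monotone with speed at least $\theta$.

Straightness is preserved by dilation. Every $C^1$ curve with nonvanishing derivative is, after a $C^1$ change of parameter, a countable union of straight arcs.

**Lemma 5.** *For every $\eta>0$ there are a Lipschitz map $B:\mathbb R^N\to\mathbb R^N$, a closed set $\Sigma$, and a number $d\in(0,1)$ such that:*

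1. *$|B(x)-x|\le1$, and $B$ is locally constant outside $\Sigma$;*
2. *every straight arc of length at most $1$ spends time at most $\eta$ in $\Sigma^{[2d]}$.*

*Proof.* Let $\tau\in(0,1)$ and $\ell_j=\tau^{j-1}/N^2$. Let $q_j$ be the continuous function that equals $n\ell_j$ on $[n\ell_j,(n+1-\tau)\ell_j]$ for each integer $n$ and is affine between these intervals. Let $Q_j$ apply $q_j$ to every coordinate in the $j$th basis.

The map $Q_j$ is Lipschitz and moves points by at most $N\ell_j$. It is locally constant outside
$$T_j=\{x:\ e_{j,i}\cdot x\in\ell_j\mathbb Z+[-\tau\ell_j,0]\ \text{for some }i\}.$$
Put
$$B=Q_1\circ\dots\circ Q_N,\qquad\Sigma=\bigcap_{j=1}^NT_j^{[\tau^j]},\qquad d=\tau^N.$$
Then $B$ moves points by at most $1$. The inner composition $Q_{j+1}\circ\dots\circ Q_N$ moves points by at most $\tau^j$. Hence $B$ is constant near any $x$ with $\operatorname{dist}(x,T_j)>\tau^j$ for some $j$. This proves the first assertion.

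If $x\in\Sigma^{[2d]}$, then for *every* $j$ there is an $i$ such that $\operatorname{dist}(e_{j,i}\cdot x,\ell_j\mathbb Z)\le4\tau^j$. Given a straight arc of length at most $1$, use the index $j$ for which all its coordinates have speed at least $\theta$.

Each coordinate meets at most $10/\ell_j$ of the intervals $n\ell_j+[-4\tau^j,4\tau^j]$, and stays in each for time at most $8\tau^j/\theta$. The total time in $\Sigma^{[2d]}$ is therefore at most
$$N\cdot\frac{10}{\ell_j}\cdot\frac{8\tau^j}{\theta}=\frac{80N^3\tau}{\theta}.$$
Choose $\tau$ small. ∎

**Lemma 6.** *Let $\omega$ be non-Lipschitz and $0<\delta\le1$. There are a map $P:\mathbb R^N\to\mathbb R^N$ and a closed set $S$ such that:*

1. *$|P(x)-x|\le1$, $P$ has increments at most $\omega_\delta$, and $P$ is locally constant outside $S$;*
2. *$m(\rho)\to0$ as $\rho\to0$, where $m(\rho)$ is the supremum of the time spent in $S^{[\rho]}$ by straight arcs of length at most $1$.*

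*Proof.* Take the objects of Lemma 5 for $\eta=1/n$ and dilate them by a factor $r_n$. Call the results $B_n,\Sigma_n,d_n$. Thus $B_n$ moves points by at most $r_n$, and $d_n\le r_n$.

Put $P_0=\mathrm{id}$ and $P_n=B_1\circ\dots\circ B_n$. Dilation does not change Lipschitz constants. Hence $P_n$ has a Lipschitz bound $L_n\ge L_{n-1}\ge1$ that does not depend on the factors. Choose the factors successively so that
$$r_1\le\tfrac12,\qquad r_{n+1}\le\tfrac12d_n,\qquad\frac{2L_nr_n}{\omega(r_n)}\le2^{-n}\delta.$$
Then $|P_n-P_{n-1}|\le L_nr_n$, which is summable. By (1), an increment of $P_n-P_{n-1}$ over distance $r$ is at most
$$2L_n\min\{r,r_n\}\le2^{-n}\delta\omega(r).$$
So $P_n$ converges uniformly to a map $P$ with increments at most $\omega_\delta$. Moreover $|P(x)-x|\le\sum_nr_n\le1$.

Let $S=\bigcap_n\Sigma_n^{[d_n]}$. If $x\notin S$, then some $B_n$ is constant on a ball about $x$ of radius greater than $d_n$. Every composition $B_{n+1}\circ\dots\circ B_k$ moves points by at most $\sum_{j>n}r_j\le d_n$. Therefore all $P_k$ with $k\ge n$ equal $P_n(x)$ on one neighborhood of $x$, and so does $P$.

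Finally, $S^{[d_n]}\subset\Sigma_n^{[2d_n]}$. Cutting an arc into pieces of length at most $r_n$ gives $m(d_n)\le(1+r_n)/n$. Since $m$ is nondecreasing, the second assertion follows. ∎

**Proof of Theorem 3.** It suffices to treat a compactly supported $G$, and to obtain a $V$ of arbitrarily small norm supported within distance $2$ of $\operatorname{supp}G$. The general case follows by using a partition of unity subordinate to a lattice of balls and adding the resulting functions. That sum is locally finite, and a countable union of purely unrectifiable sets is purely unrectifiable.

Let $A=1+\sup|G|$. Fix $\delta$ and take $P,S,m$ from Lemma 6. Choose $1=\rho_1\ge\rho_2\ge\dots>0$ with $\sum_km(\rho_k)<\infty$, and put
$$\varepsilon_k=A2^{-k}\rho_{k+1}\qquad(k\ge0).$$
For $k\ge1$ choose a Lipschitz field $G_k$, supported within distance $1$ of $\operatorname{supp}G$, with $|G_k-G|\le\varepsilon_k/2$. Then choose $\delta\ge a_1\ge a_2\ge\dots>0$ with $a_k\operatorname{Lip}(G_k)\le\varepsilon_k/2$.

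Define $H_0=0$ and, for $k\ge1$,
$$\pi_k(x)=a_kP(x/a_k),\qquad H_k=G_k\circ\pi_k,\qquad V_k(x)=\big(H_k(x)-H_{k-1}(x)\big)\cdot\big(x-\pi_k(x)\big).$$
The map $\pi_k$ moves points by at most $a_k$, and by (1) it has increments at most $\omega_\delta$. Hence $|H_k-G|\le\varepsilon_k$ for all $k\ge0$, and
$$|H_k-H_{k-1}|\le3A2^{-k}\rho_k,\qquad|V_k|\le3A2^{-k}\rho_ka_k.\tag{6}$$
With $G_0=0$, the increments of $V_k$ are at most
$$a_k\big(\operatorname{Lip}G_k+\operatorname{Lip}G_{k-1}\big)\omega_\delta+6A2^{-k}\omega_\delta\le8A2^{-k}\omega_\delta.$$
Thus $V=\sum_kV_k$ has the required support and satisfies Lemma 1 with $C=8A$. Its norm is as small as desired when $\delta$ is small.

Let
$$Z=\bigcup_ka_kS\ \cup\ \limsup_{k\to\infty}\,a_kS^{[\rho_k]}.$$
A straight arc of length $\Lambda$ spends time at most $(\Lambda+1)m(\rho)$ in $a_kS^{[\rho]}$. Letting $\rho\to0$ shows that it spends no time in $a_kS$. Taking $\rho=\rho_k$ and using the Borel–Cantelli lemma shows that it spends no time in the upper limit. Therefore $Z$ is purely unrectifiable.

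Let $x\notin Z$. Each $V_k$ is affine near $x$, with gradient $H_k(x)-H_{k-1}(x)$. For large $k$, both $\pi_k$ and $\pi_{k-1}$ are constant on the ball of radius $\rho_ka_k$ about $x$. By (6), Lemma 2 applies with $d_k=\rho_ka_k$ and $\beta_k=3A2^{-k}$. The gradients telescope, and
$$\nabla V(x)=\lim_kH_k(x)=G(x).$$
Hence $Z(V,G)\subset Z$. ∎

The next proof uses the same telescoping series with different cuts. The main cuts are hyperplanes at spacing $a_k$, inclined to the flow with slope $a_k$. However fine the spacing becomes, a flow crosses only a bounded number of them during one visit to a box.

**Proof of Theorem 4.**

*Step 1: reduction to a box.* It suffices to treat each field $\chi_iG$ by a function $V^{(i)}$ that is supported in the $i$th box and has arbitrarily small norm. Indeed, one may then require $\|V^{(i)}\|_\omega\le2^{-i}\varepsilon$. Because the box is a compact subset of $\Omega$, one may also require
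$$|V^{(i)}(x)|\le2^{-i}\operatorname{dist}(x,\{F=0\})^2.$$
The sum of these functions is locally finite in $\Omega$ and has zero gradient at the fixed points.

The box coordinates are $C^1$. In them, the gradient to be realized is
$$D\Phi^{T}\,\big((\chi_iG)\circ\Phi\big)=(w,g).$$
Here $w=(\chi_iG\cdot F)\circ\Phi$ is $C^1$, the field $g$ is continuous with values in $\mathbb R^{N-1}$, and both are supported in $R_1$.

Lemma 4 gives a function of small norm with gradient $(w,\tilde g)$ outside a set that is $h$-null on each line $y=\text{const}$. Fix this function and replace $g$ by $g-\tilde g$. It remains to realize $(0,g)$, where $g$ is continuous and supported in $R_{3/2}$.

*Step 2: construction.* Work in the strip $|t|\le1$. Let $A=1+\sup|g|$. Take a new $\delta\le b/(8N)$ and the corresponding staircase and set $K$ from Lemma 3. Choose $1=\rho_1\ge\rho_2\ge\dots>0$ with $\sum_kh(\rho_k)<\infty$, and put $\varepsilon_k=A2^{-k}\rho_{k+1}$ for $k\ge0$.

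For $k\ge1$ choose a Lipschitz field $g_k$ supported in $R_{7/4}$ with $|g_k-g|\le\varepsilon_k/2$. Then choose $0<\ell_k\le\delta$ with $2N\ell_k\operatorname{Lip}(g_k)\le\varepsilon_k/2$.

For numbers $0<a_k\le\ell_k$, to be fixed below, define $H_0=0$ and
$$\pi_k(t,y)=\big(\sigma_{a_k,\rho_k}(y_j+a_kt)\big)_{j=1}^{N-1},\qquad H_k(t,y)=g_k\big(\sigma_{\ell_k,1}(t),\,\pi_k(t,y)\big),$$
$$V_k=(H_k-H_{k-1})\cdot(y-\pi_k).$$
By (2), $|y-\pi_k|\le2Na_k$, and the argument of $g_k$ is within $2N\ell_k$ of $(t,y)$. Thus $V_k$ is supported in $R_2$, and
$$|H_k-g|\le\varepsilon_k,\qquad|H_k-H_{k-1}|\le3A2^{-k}\rho_k,\qquad|V_k|\le6NA2^{-k}\rho_ka_k.\tag{7}$$

Again by (2), the map $y-\pi_k$ has increments at most $4N\omega_\delta/\rho_k$. The field $H_k$ has increments at most $M_k\omega_\delta$, where $M_k=4N\operatorname{Lip}(g_k)/\rho_k$ and $M_0=0$. These constants do not depend on the $a_k$. Require
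$$a_k(M_k+M_{k-1})\le2^{-k}.$$
Then $V_k$ has increments at most $14NA2^{-k}\omega_\delta$. By Lemma 1, the function $V=\sum_kV_k$ has arbitrarily small norm when $\delta$ is small.

*Step 3: the exceptional set.* The maps $\pi_k$ and $H_k$ are locally constant outside the closed set
$$S_k=\{t\in\ell_k(\mathbb Z+K)\}\ \cup\ \bigcup_j\{y_j/a_k+t\in\mathbb Z+\rho_kK\}.$$
This set meets each line $y=\text{const}$ in an $h$-null set. Put $S_0=\emptyset$ and
$$E_k=(S_k\cup S_{k-1})^{[\rho_ka_k]}.$$
The function $y_j/a_k+t$ is Lipschitz with constant $2/a_k$. Hence a point $(t,y)\in E_k$ satisfies one of the following conditions, in which terms with index $0$ are omitted.

1. For some $j$, $\ y_j/a_k+t\in\mathbb Z+[-2\rho_k,3\rho_k]$.
2. The number $t$ is within $a_k$ of $\ell_k(\mathbb Z+K)\cup\ell_{k-1}(\mathbb Z+K)$.
3. For some $j$, the number $y_j/a_{k-1}+t$ is within $2a_k/a_{k-1}$ of $\mathbb Z+\rho_{k-1}K$.

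Fix $y$. The times $t\in[-1,1]$ of the first kind lie in at most $8N$ intervals of length $5\rho_k$. Their $h$-content is at most $40Nh(\rho_k)$, whatever the value of $a_k$.

A compact $h$-null set has neighborhoods of arbitrarily small $h$-content. Thus, once $a_{k-1}$ is fixed, $a_k$ can be chosen so small that the times of the second and third kinds have total $h$-content at most $2^{-k}$. This choice is uniform in $y$, because changing $y$ only translates the periodic sets in the third condition.

With these choices, $E_k$ meets every line $y=\text{const}$ in a set of $h$-content at most $40Nh(\rho_k)+2^{-k}$. These bounds are summable. Therefore
$$Z=\bigcup_kS_k\ \cup\ \limsup_{k\to\infty}E_k$$
meets every such line in an $h$-null set.

At a point outside $Z$, each $V_k$ is locally affine with gradient $(0,H_k-H_{k-1})$. For large $k$ it is affine on the ball of radius $\rho_ka_k$ about that point. By (7), Lemma 2 applies with $d_k=\rho_ka_k$ and $\beta_k=6NA2^{-k}$, and gives $\nabla V=(0,g)$.

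A flow makes at most countably many visits to the boxes, so its exceptional times form an $h$-null set. ∎

## Appendix E. The Technical Gap in [16]

The proof of Lemma 3 in Appendix A of [16] uses the identity
$$V(u(t_2))-V(u(t_1))=\int_{t_1}^{t_2}W(u(s))\,ds.$$
This identity requires $V\circ u$ to be absolutely continuous, which does not follow from continuity and (AE). In Example 1, over one revolution of the unit circle, the left side is $0$ and the right side is $-1$.

The function used for LCA in [16] is the LASSO objective composed with the threshold map. It is locally Lipschitz, so the identity is valid for it. Theorem 1 with $\omega(r)=h(r)=r$ can therefore replace the Claim in that application.
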